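\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\begin{document}

\title{On the Exact Limits of Robustness for Tests of a Simple Hypothesis with Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust tests are commonly judged by their level and power under contiguous contamination of size $\epsilon/\sqrt n$. The best test is known for one-sided hypotheses on a scalar parameter. With many parameters, the smallest alternative that any test can detect has been known only up to logarithmic factors. We find it exactly for a $p$-variate normal mean, when $p^{1/4}\ll\epsilon\ll p^{1/2}$ and $n$ exceeds a fixed power of $p$. It equals $c\,\epsilon\sqrt{2\log(p/\epsilon^2)/n}$, and $c$ undergoes two phase transitions. It is $2$ below $\epsilon=p^{3/8}$, a constant in $(1,2/\sqrt3]$ up to $\epsilon=p^{2/5}$, and $1$ beyond. For the hypothesis that the divergence from the null model is at most a given amount, there are infinitely many transitions, through the values $2,2/3,2/5,\ldots$. Both results rest on a general theorem: when a perturbation of the normal model lies in a few unknown directions and is too weak for them to be estimated, a family of moments indexed by trees determines what can be tested.
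\end{abstract}

\section{Introduction}

A robust test should keep its level when a small part of the data does not follow the model, and should lose as little power as possible in doing so. Huber (1965) found the best such test between two simple hypotheses. Huber-Carol (1970) and Rieder (1978) did the same for one-sided hypotheses on a scalar parameter, with contamination shrinking at the rate $n^{-1/2}$. For a vector parameter the alternative is not convex, and these solutions do not apply. Optimality has then mostly been sought among tests built on an asymptotically linear statistic (Heritier and Ronchetti, 1994; Rieder, 1994).

The density power divergence tests of Basu et al.\ (2013) and the $S$-divergence tests (SDT) of Ghosh, Basu and Pardo (2015) are of this kind. The latter authors obtained the level and power of the SDT under contiguous contamination, with the aim of combining robustness with the performance of the likelihood ratio test. Their work leaves open how well \emph{any} test can do under such contamination. We answer this for the $p$-variate form of their main example. Let $F_\theta=N_p(\theta,I)$, and let $X_1,\ldots,X_n$ be a random sample from
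\begin{equation}\label{model}
G=\Big(1-\frac{\epsilon}{\sqrt n}\Big)F_{\Delta/\sqrt n}+\frac{\epsilon}{\sqrt n}\,Q ,
\end{equation}
where $\epsilon$ is known and $Q$ is an arbitrary unknown distribution. Consider
\begin{equation}\label{hyp}
H_0:|\Delta|\le\tau_0\qquad\mbox{against}\qquad H_1:|\Delta|\ge\tau_0+\tau .
\end{equation}
The simple hypothesis is the case $\tau_0=0$. Let $\mathcal E(\tau_0,\tau)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities. We call $\tau^*$ the \emph{separation boundary} if $\mathcal E(\tau_0,c\tau^*)\to1$ for each fixed $c\in(0,1)$ and $\mathcal E(\tau_0,c\tau^*)\to0$ for each fixed $c>1$.

For the simple hypothesis without contamination, the critical order of $\tau$ is $p^{1/4}$ (Ingster and Suslina, 2003). When $\epsilon^2$ is at least of order $p$, it is $\epsilon$, by results on robust estimation (Chen, Gao and Ren, 2018). Diakonikolas, Kane and Stewart (2017) showed that contamination hidden along a random direction can make testing as hard as estimation. The closest work is Canonne et al.\ (2023), which follows Narayanan (2022). For $n$ large compared with $p$, it gives the order $p^{1/4}+\epsilon$ up to powers of $\log n$.

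We treat the range $p^{1/4}\ll\epsilon\ll p^{1/2}$, in which contamination is the dominant source of error and the critical alternatives are too small to be estimated. Throughout the paper,
\begin{equation}\label{cond}
p\to\infty,\qquad \frac{\epsilon^2}{p}\to0,\qquad \frac{\log\epsilon^2}{\log p}\to\vartheta\in(0,1],\qquad n\ge p^{C_0},
\end{equation}
where $C_0$ is a sufficiently large constant. This includes the classical order of limits, in which $n\to\infty$ first. Put
$$t=\sqrt{2\log(p/\epsilon^2)}.$$
Contamination that cannot be located lies within distance $t$ of the origin in each direction, so it shifts $\Delta$ by at most $\epsilon t$. It may act under both hypotheses, and so one expects the boundary to be twice this maximal bias. Theorem \ref{main} shows that this is true in only part of the range:
$$
\tau^*=\begin{cases}2\,\epsilon t,& \vartheta<3/4,\\ c_4\,\epsilon t,&3/4<\vartheta<4/5,\\ \epsilon t,&\vartheta>4/5,\end{cases}\qquad\quad 1<c_4\le 2/\sqrt3 .
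$$
The sample mean is weakly correlated with the hidden direction. Once $\epsilon$ is large enough, the skewness along the sample mean shows whether the outliers have pushed the mean forward or pulled it back. For large $\tau_0$ every further odd moment helps, and Theorem \ref{comp} gives the boundary $2\epsilon t/J$ for an explicit odd integer $J$.

The main difficulty is the lower bound. The two least favourable mixtures are in general both singular with respect to the uncontaminated model, so the usual second moment comparison with that model fails. Theorem \ref{tree} compares them directly and shows that only their tree moments matter.

Several ingredients come from earlier work. Trees and tensor networks are used to study low-degree polynomial procedures by Montanari and Wein (2022) and Kunisky, Moore and Wein (2024), whereas our bound applies to all tests. Path statistics are used below the estimation threshold by Kong and Valiant (2018). The proof of Theorem \ref{tree} extends the tridiagonalization of Gaussian matrices (Dumitriu and Edelman, 2002) to tensors, with conditioning as in Bolthausen (2014). The removal of outliers by slabs is a form of the filter of Diakonikolas et al.\ (2019). The duality between moment matching and polynomial approximation is used as in Lepski, Nemirovski and Spokoiny (1999).

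Section 2 constructs the test statistics, and Section 3 develops the lower bounds. Section 4 gives the boundary for the simple hypothesis, and Section 5 evaluates its constants. Section 6 treats the composite hypothesis, and Section 7 concludes. Three standard facts, (A1)--(A3), are stated in the Appendix. The letter $C$ denotes constants that do not depend on $n,p,\epsilon,\Delta$ or $Q$.

\section{General Test Statistics based on Trees}

Let $A=(A_k)_{k\ge1}$, where $A_k$ is a symmetric $k$-linear form on a Euclidean space. Write $\|A_k\|$ for its supremum over unit vectors. By polarization, this is at most a constant multiple of $\sup_{|u|=1}|A_k[u,\ldots,u]|$.

For a tree $T$ with $|T|\ge2$ vertices, the \emph{tree moment} $T(A)$ is obtained by placing $A_k$ at each vertex of degree $k$ and contracting along the edges. Thus the single edge gives $|A_1|^2$, and the star with $k$ leaves gives $A_k[A_1,\ldots,A_1]$. For a rooted tree $R$ with branches $R_1,\ldots,R_k$ at the root, $k\ge0$, define the vector
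$$R(A)=A_{k+1}[R_1(A),\ldots,R_k(A),\,\cdot\,].$$
Cutting an edge shows that the tree moments are exactly the inner products $R(A)\cdot R'(A)$. Finally, let $H_k(x)$ be the symmetric form with $H_k(x)[u,\ldots,u]=He_k(u\cdot x)$ for unit $u$, where $He_k$ is the monic Hermite polynomial.

Fix an integer $L\ge2$ and $\eta>0$, and put $s_0=(1+\eta)t$. Split the sample into $L+1$ blocks of size $\lfloor n/(L+1)\rfloor$. To a block with empirical distribution $\widehat G$, associate the signed measure $Y=\sqrt n(\widehat G-F_0)$.

The first block is used for screening. For each level $s=2^js_0\le2\sqrt p$, $j\ge0$, put $\delta_s=s^{-L-1}$ and start from $K_s=\R^p$. As long as some unit vector $u$ satisfies
$$Y\big(K_s\cap\{|u\cdot x|>s\}\big)>2\epsilon\delta_s,$$
replace $K_s$ by $K_s\cap\{|u\cdot x|\le s\}$, making at most $\lceil1/\delta_s\rceil$ steps. For measurability, $u$ is taken from a fixed countable dense set. Let
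$$K=\{|x|\le2\sqrt p\}\cap\bigcap_sK_s .$$
From each of the other blocks compute $\widehat A_k=\int_KH_k\,dY$ for $1\le k\le L$, and let $\bar A_k$ be its mean given the first block. For $|T|\le L$, the \emph{tree statistic} $\widehat T$ is the contraction of the $\widehat A_k$ along $T$, with a different block used at each vertex.

\begin{theorem}\label{stat}
Assume (\ref{cond}) with $C_0=C_0(L)$, and fix $C_1$. Let $\nu$ be the law of $y=x1_K(x)/s_0$ when $x\sim Q$. Uniformly in $Q$ and $|\Delta|\le C_1\sqrt p$, with probability tending to one the first block is such that:
\begin{itemize}
\item[(i)] $\sup_{|u|=1}E_\nu\,|u\cdot y|^L1\{|u\cdot y|>1\}=o(1)$;
\item[(ii)] $\|\bar A_k-1_{\{k=1\}}\Delta-\epsilon s_0^k\,E_\nu y^{\otimes k}\|=o(\epsilon s_0^k)$ for $1\le k\le L$;
\item[(iii)] given that block, $\widehat T$ has mean $T(\bar A)$ and variance $O(p^{|T|-1})$.
\end{itemize}
\end{theorem}

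\begin{proof}
Expanding the normal likelihood ratio gives
\begin{equation}\label{mean}
\sqrt n(G-F_0)=\epsilon Q+(\Delta\cdot x-\epsilon+r)F_0,\qquad \|r\|_{L^2(F_0)}=O(p/\sqrt n).
\end{equation}
Let $\mathcal C_s$ be the class of sets that can be examined at level $s$. Each is a set $\{|u\cdot x|>s\}$ intersected with at most $\lceil1/\delta_s\rceil$ slabs, so $\mathcal C_s$ has VC dimension at most $Cps^{L+2}$. Its members have $F_0$-measure at most $e^{-s^2/2}$ and $G$-measure at most $e^{-s^2/2}+C\sqrt{p/n}$. By (\ref{mean}), the Cauchy--Schwarz inequality and (A1),
$$E\sup_{S\in\mathcal C_s}|Y(S)-\epsilon Q(S)|\le Cs^C\sqrt p\,e^{-s^2/4}+p^Cn^{-1/4}.$$
Now $\sqrt p/\epsilon=e^{t^2/4}$ and $s\ge(1+\eta)t\to\infty$. So these bounds, divided by $\epsilon\delta_s$, have a sum over $s$ that tends to zero. Hence, with probability tending to one, $|Y(S)-\epsilon Q(S)|\le\epsilon\delta_s$ for all $s$ and all $S\in\mathcal C_s$.

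On this event each step removes $Q$-mass greater than $\delta_s$. The loop therefore stops before reaching its limit, and then
$$Q(K_s\cap\{|u\cdot x|>s\})\le3\delta_s .$$
By Fatou's lemma this holds for every unit $u$. Consequently
$$\int_K|u\cdot x|^L1\{|u\cdot x|>s_0\}\,dQ\le\sum_s3(2s)^L\delta_s\to0,$$
which proves (i). Also, for large $p$,
$$F_0(K^c)\le e^{-p/2}+\sum_ss^{L+1}e^{-s^2/2}\le e^{-t^2/2}=\epsilon^2/p .$$

For (ii), integrate $He_k(u\cdot x)$ over $K$ against (\ref{mean}). Since $He_k(z)=z^k+O(1+|z|^{k-1})$, the term $\epsilon Q$ contributes $\epsilon s_0^kE_\nu(u\cdot y)^k+O(\epsilon s_0^{k-1})$. Over all of $\R^p$, the term $(\Delta\cdot x-\epsilon)F_0$ contributes $1_{\{k=1\}}\Delta\cdot u$. Its contribution over $K^c$ is $O(\sqrt{pF_0(K^c)})=O(\epsilon)$. The term $r$ contributes $o(1)$. This proves (ii).

For (iii), the mean follows from independence of the blocks. For unit vectors $u_i$, the variance of $\widehat A_k[u_1,\ldots,u_k]$ is at most $C+Cp^k\epsilon/\sqrt n\le C$, and its summands are bounded by $Cp^{k/2}/\sqrt n$. Bernstein's inequality over a net of the sphere with $e^{Cp}$ points gives $E\|\widehat A_k-\bar A_k\|^2\le Cp$. Since $\epsilon s_0^k=o(\sqrt p)$, it follows from (i) and (ii) that $E\|\widehat A_k\|^2\le Cp$.

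Fix all blocks except the one at a vertex $v$. Then $\widehat T=\widehat A_k[z_1,\ldots,z_k]$, where $\prod|z_i|$ is at most the product of the norms of the other $|T|-1$ forms. These forms are independent, so the expected conditional variance is $O(p^{|T|-1})$. The Efron--Stein inequality completes the proof.
\end{proof}

\begin{remark}\label{large}\rm
Larger alternatives need no screening. By (A1) and the bounded differences inequality, $|Y-EY|\le C\sqrt p$ on all half-spaces with probability tending to one. Reject if $\sup_uY(\{u\cdot x>0\})>2C\sqrt p$. This test has vanishing size when $\tau_0=o(\sqrt p)$, and power tending to one when $|\Delta|\ge C_1\sqrt p$ with $C_1$ large. We add it to every test below and assume $|\Delta|\le C_1\sqrt p$.
\end{remark}

\section{Limits to the Robustness of Any Test}

\subsection{Tree Moments in the Gaussian Experiment}

Let $\mathcal H_d=L^2(N_d(0,I))$, with norm $\|\cdot\|$. For $a\in\mathcal H_d$ with mean zero, put $A_k=E[a(X)H_k(X)]$, so that $\|A_k\|\le\sqrt{k!}\,\|a\|$. For a $p\times d$ matrix $U$ with orthonormal columns, put $a_U(x)=a(U^Tx)$. Let $P_a$ be the law of the process
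$$Y(h)=\langle a_U,h\rangle+W(h),\qquad h\in\mathcal H_p,$$
where $U$ is uniformly distributed and $W$ is an independent isonormal Gaussian process. We write $Y=a_U+W$.

\begin{theorem}\label{tree}
Fix $d$ and $\eta\in(0,1/2)$. Let $a^0,a^1\in\mathcal H_d$ depend on $p$, have mean zero and satisfy $\|a^i\|\le p^{1/2-\eta}$. Let $A^0,A^1$ be their sequences of forms, and put
$$D_T=p^{-(|T|-1)/2}\,|T(A^0)-T(A^1)| .$$
\begin{itemize}
\item[(i)] If $D_T\to0$ for every fixed tree $T$, then $\TV(P_{a^0},P_{a^1})\to0$.
\item[(ii)] If $D_T\to\infty$ for some tree $T$, then $\TV(P_{a^0},P_{a^1})\to1$.
\end{itemize}
\end{theorem}

We first record the case in which the second moment method is enough.

\begin{lemma}\label{second}
Let $E\subset\R^p$ be a subspace of dimension at least $p/2$, and let $O$ be a uniform orthogonal map of $E$ that fixes $E^\perp$. Let $g=\sum_{k\ge1}g_k\in\mathcal H_p$, where $g_k$ has Hermite degree $k$ in the variables of $E$. Suppose that $g$ depends on these variables only through a subspace of dimension at most $d$. If $\|g_1\|^2=o(\sqrt p)$ and $\|g\|^2=o(p)$, then the total variation distance between the laws of $g\circ O+W$ and $W$ tends to zero.
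\end{lemma}

\begin{proof}
One plus the chi-square divergence equals $E\exp\langle g,g\circ O\rangle$. Let $r\le1$ be the operator norm of the compression of $O$ to the small subspace. Then $|\langle g_k,g_k\circ O\rangle|\le r^k\|g_k\|^2$, so
$$|\langle g,g\circ O\rangle|\le\|g_1\|^2r+\|g\|^2r^2=o(1)(1+pr^2).$$
Since $P(r>z)\le2d^2e^{-pz^2/(4d^2)}$, the expectation tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
For (ii), add independent Gaussian noise to split $Y$ into $|T|$ copies that are independent given $U$, each with mean $a_U$ and noise $\sqrt{|T|}\,W$. The contraction of the forms $Y(H_k)$ along $T$ has mean $T(A)$. As in Theorem \ref{stat}(iii), its variance is $O(p^{|T|-1})$. Chebyshev's inequality gives (ii).

For (i), we show that $P_a$ is close to a law $\bar P_a$ with finitely many parameters, and then express these through tree moments. Put $\delta=p^{-\eta}$, and fix an integer $M$ with $\delta^M\le p^{-1/2}$.

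\medskip\noindent\emph{Step 1: a frame indexed by rooted trees.}
List the rooted trees with at most $M$ vertices as $R_1,\ldots,R_N$, in order of size. Give a multi-index $\alpha\in\{0,1,\ldots\}^N$ the weight $w(\alpha)=\sum\alpha_i|R_i|$. Let $\alpha^j_i$ be the number of branches of $R_j$ isomorphic to $R_i$. Then $\alpha^j$ is supported on $\{i<j\}$, and $\alpha^1,\ldots,\alpha^N$ are precisely the distinct multi-indices of weight less than $M$.

We construct orthonormal vectors $e_1,\ldots,e_N$ from $Y$. Write
$$h_\alpha(x)=\prod_iHe_{\alpha_i}(e_i\cdot x)/\sqrt{\alpha_i!},\qquad E_j=\{e_1,\ldots,e_{j-1}\}^\perp .$$
Given $e_1,\ldots,e_{j-1}$, observe $Y$ on the space
$$\mathcal L_j=\{h_{\alpha^j}(x)\,(u\cdot x):u\in E_j\}.$$
This is a linear functional of $u$, hence a vector $v_j\in E_j$. Put $\chi_j=|v_j|$ and $e_j=v_j/\chi_j$.

The spaces $\mathcal L_j$ are mutually orthogonal. Indeed, let $i<j$ and split $u\in E_i$ into its parts in $E_j^\perp$ and $E_j$. The first part gives a function that does not involve the variables of $E_j$. The second gives a function orthogonal to $\mathcal L_j$ because $\alpha^i\ne\alpha^j$. Each $\mathcal L_j$ is determined by the earlier observations. So, given $U$ and the past, the noise on $\mathcal L_j$ is standard Gaussian. The same holds at the end for the noise on $\mathcal L^\perp$, where $\mathcal L=\bigoplus_j\mathcal L_j$.

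\medskip\noindent\emph{Step 2: the lengths $\chi_j$.}
Put $c_i=U^Te_i\in\R^d$. Let $c^\alpha$ denote the list in which $c_i$ occurs $\alpha_i$ times, and let $\Pi_j$ be the projection on $E_j$. Then $v_j=\Pi_jUb_j+Z_j$, with $Z_j$ conditionally standard Gaussian in $E_j$. Here
\begin{equation}\label{rec}
b_j=\frac{A_{|\alpha^j|+1}[c^{\alpha^j},\cdot\,]}{\sqrt{\alpha^j!}},\qquad S_j=I-\sum_{i<j}c_ic_i^T,\qquad \lambda_j=b_j^TS_jb_j ,
\end{equation}
and $S_j=U^T\Pi_jU$. Thus $\chi_j^2$ is conditionally $\chi^2_{p-j+1}(\lambda_j)$, and
$$c_j=(S_jb_j+U^TZ_j)/\chi_j .$$
Define deterministic quantities $\bar b_j,\bar S_j,\bar\lambda_j$ by (\ref{rec}) with $\bar c_i$ in place of $c_i$, where
\begin{equation}\label{det}
\bar c_j=\bar S_j\bar b_j/(p+\bar\lambda_j)^{1/2}.
\end{equation}
Since $\|A_k\|=O(\delta\sqrt p)$, induction gives $|\bar c_j|=O(\delta^{|R_j|})$. We claim that
\begin{equation}\label{close}
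c_j=\bar c_j+O_P(p^{-1/2}),\qquad \lambda_j=\bar\lambda_j+o_P(\sqrt p).
\end{equation}
Suppose this holds for all $i<j$. Then $|b_j|=O(\delta\sqrt p)$, $b_j-\bar b_j=O_P(\delta)$ and $S_j-\bar S_j=O_P(p^{-1/2})$. Hence $\lambda_j-\bar\lambda_j=O_P(\delta^2\sqrt p)$ and $\chi_j^2=p+\bar\lambda_j+O_P(\sqrt p)$. As $|U^TZ_j|=O_P(1)$, the claim for $c_j$ follows.

By (\ref{close}), (A2) and successive coupling, the joint law of the $\chi_j^2$ is within $o(1)$ in total variation of the product of the laws $\chi^2_{p-j+1}(\bar\lambda_j)$.

\medskip\noindent\emph{Step 3: the rest of the data.}
The construction commutes with orthogonal maps of $\R^p$. So the frame $e=(e_j)$ is uniform and independent of $(\chi,c)$. Moreover, given $(e,\chi,c)$, the law of $U$ is invariant under orthogonal maps of $E=E_{N+1}$.

These maps preserve $\mathcal L^\perp$, on which the mean of $Y$ is the projection of $a_U$. Split this projection by its Hermite degree in the variables of $E$. The part of degree zero is the projection of $\sum_\alpha m_\alpha h_\alpha$, where
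$$m_\alpha=A_{|\alpha|}[c^\alpha]/\sqrt{\alpha!},\qquad m_0=0 .$$
The part of degree one involves only the functions $h_\alpha(x)(u\cdot x)$ with $u\in E$ and $w(\alpha)\ge M$, since the others lie in $\mathcal L$.

In both parts, the terms with $w(\alpha)\ge M$ have total norm $o_P(1)$. To see this, consider first the finitely many such $\alpha$ with $|\alpha|\le M$. For them $\prod|c_i|^{\alpha_i}=O_P(p^{-1/2})$, by (\ref{close}) and the choice of $M$, so each term is $O_P(\delta)$. Next, let $\rho=O_P(\delta)$ be the operator norm of the matrix $(c_1,\ldots,c_N)$. The terms with $|\alpha|=k$ have squared norm at most $(k+2)\rho^{2k}\|a\|^2$, and the sum of these bounds over $k>M$ is $o_P(1)$.

For $w(\alpha)<M$, (\ref{close}) gives $m_\alpha=\bar m_\alpha+o_P(1)$, where $\bar m_\alpha$ is defined with $\bar c$ in place of $c$. The parts of degree two and higher have squared norm at most $\|a\|^2=o(p)$. We may therefore apply Lemma \ref{second}, conditionally on $(e,\chi,c)$, to remove all parts of positive degree.

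It follows that $\TV(P_a,\bar P_a)\to0$, where $\bar P_a$ is the following law. The frame is uniform. The $\chi_j^2$ are independent $\chi^2_{p-j+1}(\bar\lambda_j)$ variables, independent of the frame. On $\mathcal L^\perp$, the process is white noise plus the projection of $\sum_{w(\alpha)<M}\bar m_\alpha h_\alpha$.

\medskip\noindent\emph{Step 4: the parameters of $\bar P_a$.}
Put $\widetilde A=A/\sqrt p$. Consider finite linear combinations of the vectors $R(\widetilde A)$ whose coefficients are polynomials in the tree moments $T(\widetilde A)$. This class is closed under $(z_1,\ldots,z_k)\mapsto\widetilde A_{k+1}[z_1,\ldots,z_k,\cdot\,]$. The inner product of two of its members is a polynomial in tree moments.

In (\ref{det}), replace $(1+\bar\lambda_j/p)^{-1/2}$ by its Taylor polynomial of degree $M$. By induction, each $\bar c_j$ belongs to this class up to an error $O(\delta^{M+1})=o(p^{-1/2})$. Up to the same error, $\bar\lambda_j/p$ and $\bar m_\alpha/\sqrt p$ are polynomials in finitely many tree moments of $\widetilde A$. These polynomials do not depend on $a$ or $p$.

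The moments $T(\widetilde A^0)$ and $T(\widetilde A^1)$ are bounded, and differ by $p^{-1/2}D_T=o(p^{-1/2})$. Hence $\bar\lambda_j^0-\bar\lambda_j^1=o(\sqrt p)$ and $\bar m^0_\alpha-\bar m^1_\alpha=o(1)$. By (A2), $\TV(\bar P_{a^0},\bar P_{a^1})\to0$, which proves (i).
\end{proof}

\subsection{Contaminated Samples}

Fix $d$, $L$ and $\eta\in(0,1)$, and put $t'=(1-\eta)t$. Let $\zeta\in\R^d$ be as in (A3). For a distribution $\nu$ on the unit ball of $\R^d$, let $q$ be the density of $t'y+\zeta$ with respect to $N_d(0,I)$, where $y\sim\nu$ is independent of $\zeta$. For large $p$,
$$q\le Ce^{(t'+C)^2/2}\le C(p/\epsilon^2)^{1-\eta}.$$
For $\Delta\in\R^d$ put $a(x)=\Delta\cdot x+\epsilon(q(x)-1)$. Then
\begin{equation}\label{norm}
\|a\|\le|\Delta|+C\sqrt p\,(\epsilon^2/p)^{\eta/2}.
\end{equation}
Since $EH_k(m+X)=m^{\otimes k}$ for standard normal $X$, the forms of $a$ satisfy
\begin{equation}\label{forms}
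A_k=1_{\{k=1\}}\Delta+\epsilon t'^kE_\nu y^{\otimes k}\quad(k\le L),\qquad \|A_k\|=O(\epsilon t^k)\quad(k\ge2\mbox{ fixed}).
\end{equation}

\begin{theorem}\label{transfer}
Assume (\ref{cond}). Let $a^0,a^1$ be built in this way from $(\nu_0,\Delta_0)$ and $(\nu_1,\Delta_1)$, where $|\Delta_0|\le\tau_0$ and $\tau_0+\tau\le|\Delta_1|\le\sqrt p$. If $\TV(P_{a^0},P_{a^1})\to0$, then $\mathcal E(\tau_0,\tau)\to1$.
\end{theorem}

\begin{proof}
Under hypothesis $i$, draw $U$ uniformly and use (\ref{model}) with shift $U\Delta_i$ and $dQ=q_i(U^Tx)\,dF_0$. It suffices to show that the two resulting laws of the sample are at distance $o(1)$.

Replace $\Delta_i\cdot x$ in $a^i$ by $\Delta_i\cdot x\,1\{|x|\le\log n\}$, $x\in\R^d$. This preserves the mean and changes $a^i$ by $o(1/n)$ in norm, so we still have $\TV(P_{a^0},P_{a^1})\to0$. Now $|a^i|\le B=Cp\log n$, and $B^3/\sqrt n\to0$. By (\ref{mean}), $dG/dF_0$ differs from $1+a^i_U/\sqrt n\ge1/2$ by $O(p/n)$ in $L^2(F_0)$. The chi-square divergence is thus $O(p^2/n^2)=o(1/n)$, and we may suppose that the sample has density $1+a^i_U/\sqrt n$.

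We use Lindeberg's replacement method, in the manner of Chatterjee (2006). Let $s=(i,U)$ and $a_s=a^i_U$. For a function $z(s)$ put
$$\Lambda(z)=\log\int e^{z(1,U)}dU-\log\int e^{z(0,U)}dU,\qquad \Psi=\frac{\Lambda^2}{1+\Lambda^2}.$$
The log likelihood ratio of the two sample mixtures is $\Lambda(\sum_jz_j)$, where $z_j(s)=\log(1+a_s(X_j)/\sqrt n)$. That of $P_{a^1}$ to $P_{a^0}$ is $\Lambda$ evaluated at the process $Y(a_s)-\|a_s\|^2/2$.

Condition on the true index $s_*=(0,U_*)$. This process is then Gaussian, with mean $\mu(s)=\langle a_s,a_{s_*}\rangle-\|a_s\|^2/2$ and covariance $\Gamma(s,s')=\langle a_s,a_{s'}\rangle$. Write it as a sum of $n$ independent, identically distributed Gaussian processes $z_j'$. On the other side, $|z_j|\le2B/\sqrt n$, and the first and second moments of $z_j$ are $\mu/n$ and $\Gamma/n$, up to $O(B^3n^{-3/2})$ uniformly in $s,s'$.

The derivatives of $\Lambda$ are differences of cumulants under two probability measures. So, for $k\le4$, the derivative $D^k\Psi(z)$ is integration against a signed measure in $(s_1,\ldots,s_k)$ whose total variation is bounded by an absolute constant. Put $\mathcal D\Psi=D\Psi[\mu]+\frac12D^2\Psi[\Gamma]$. Taylor's formula gives
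$$E\Psi(z+z_j)=\Psi(z)+n^{-1}\mathcal D\Psi(z)+O(B^3n^{-3/2}).$$
Gaussian integration by parts, applied twice, gives the same expansion for $E\Psi(z+z_j')$, with remainder at most $n^{-2}\sup|\mathcal D^2\Psi|=O(B^4n^{-2})$. Replacing the summands one at a time changes $E\Psi$ by $O(B^3/\sqrt n)=o(1)$ in all.

Two laws are at distance $o(1)$ if and only if their log likelihood ratio tends to zero in probability under the first, that is, if and only if $E\Psi\to0$. The result follows.
\end{proof}

\section{The Boundary for the Simple Hypothesis}

For a distribution $\nu$ and a vector $\xi$ on a Euclidean space, let $T(\nu,\xi)$ be the tree moment of the forms
$$A_1=\xi+E_\nu y,\qquad A_k=E_\nu y^{\otimes k}\quad(k\ge2).$$
For $V\ge2$ define
\begin{equation}\label{cV}
c_V=\sup\big\{|\xi|:\ T(\nu_0,0)=T(\nu_1,\xi)\mbox{ for all trees with }|T|\le V\big\},
\end{equation}
where $\nu_0,\nu_1$ range over distributions on the unit ball of any $\R^d$.

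This is a problem in bounded dimension. Indeed, project $\nu$ on the span of $\xi$ and the vectors $R(A)$ with $|R|\le V$. By induction these vectors are unchanged, and hence so are the tree moments in (\ref{cV}). The span has dimension at most some number $d_V$ depending only on $V$. In Section 5 we prove that
$$c_2=c_3=2,\qquad 1<c_4\le2/\sqrt3,\qquad c_V=1\quad(V\ge5).$$

\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that, under (\ref{cond}) and $\epsilon^4/p\to\infty$, the separation boundary for $H_0:\Delta=0$ is
$$\tau^*=c(\vartheta)\,\epsilon\sqrt{2\log(p/\epsilon^2)},\qquad
c(\vartheta)=\begin{cases}2,&1/2\le\vartheta<3/4,\\ c_4,&3/4<\vartheta<4/5,\\ 1,&4/5<\vartheta\le1.\end{cases}$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $V=2,4,5$ in the three cases, so that $p^{(|T|-1)/2}=o(\epsilon^{|T|})$ whenever $|T|\le V$. Fix $c\in(c_V,4)$. As $\nu$ ranges over distributions on the unit ball of $\R^{d_V}$, let $\mathcal N_0$ be the set of vectors $(T(\nu,0))_{|T|\le V}$. Let $\mathcal N_1$ be the set of vectors $(T(\nu,\xi))_{|T|\le V}$ with $c\le|\xi|\le4$. These sets are compact, and they are disjoint by (\ref{cV}). So their distance exceeds $2\rho$ for some $\rho\in(0,1)$.

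Use the statistics of Section 2 with $L=5$, and reject when the vector
$$\mathbf t=\big(\widehat T/(\epsilon^{|T|}s_0^{2|T|-2})\big)_{|T|\le V}$$
is at distance more than $\rho$ from $\mathcal N_0$. Put $\xi=\Delta/(\epsilon s_0)$. If $|\xi|>4$, Theorem \ref{stat} shows that the edge coordinate of $\mathbf t$ is at least $9-o_P(1)$. It is at most $1$ on $\mathcal N_0$, so the test rejects.

Now let $|\xi|\le4$. The degrees in $T$ sum to $2|T|-2$, so Theorem \ref{stat} gives $\mathbf t=(T(\nu,\xi))_{|T|\le V}+o_P(1)$. Project $\nu$ to dimension $d_V$ as above. By Theorem \ref{stat}(i), every sequence of such projections has a subsequence that converges weakly, together with its moments up to order $5$, to a distribution on the unit ball. Hence $\mathbf t$ is within $o_P(1)$ of $\mathcal N_0$ if $\xi=0$, and within $o_P(1)$ of $\mathcal N_1$ if $|\xi|\ge c$, uniformly in $Q$ and $\xi$. Thus $\mathcal E(0,c(1+\eta)\epsilon t)\to0$. Here $c>c_V$ and $\eta>0$ are arbitrary.

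\emph{Lower bound.} In the first two cases take $V=3$ and $V=4$ respectively, so that $(V+1)(1-\vartheta)>1$. Choose $\nu_0,\nu_1,\xi$ as in (\ref{cV}), with $|\xi|$ close to $c_V$. Build $a^0,a^1$ as in Section 3.2, with $L=5$, $\Delta_0=0$ and $\Delta_1=\epsilon t'\xi$. By (\ref{forms}), the tree moments of $A^0$ and $A^1$ agree for $|T|\le V$. For a larger tree,
$$|T(A^i)|\le p^{\vartheta|T|/2+o(1)}=o(p^{(|T|-1)/2}).$$
By (\ref{norm}), $\|a^i\|\le p^{1/2-\eta'}$ for some $\eta'>0$. Theorems \ref{tree} and \ref{transfer} now give $\mathcal E(0,|\xi|\epsilon t')\to1$.

In the third case take $d=1$. Let $\nu_0$ be the point mass at $0$ with $\Delta_0=0$, and let $\nu_1$ be the point mass at $-1$ with $\Delta_1=\epsilon t'$. Both functions have $A_1=0$ and squared norm $o(p)$. Lemma \ref{second} and Theorem \ref{transfer} give $\mathcal E(0,\epsilon t')\to1$. In all three cases $t'/t$ may be taken arbitrarily close to one.
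\end{proof}

\begin{remark}\rm
At $\vartheta=3/4$ and $\vartheta=4/5$, the same proof gives the two adjacent constants as lower and upper bounds. So the critical order is $\epsilon\sqrt{\log(p/\epsilon^2)}$ throughout $p^{1/4}\ll\epsilon\ll p^{1/2}$.
\end{remark}

\begin{remark}\rm
No choice of tuning parameters brings the SDT near this boundary. By Theorem 3.1 of Ghosh et al.\ (2015), its limit law as $n\to\infty$, under contamination at a point $y$, depends only on $\Delta+\epsilon\,IF(y)$. In our model $IF(y)=(1+\beta)^{1+p/2}ye^{-\beta|y|^2/2}$, where $\beta$ is the tuning parameter of the estimator. As $E|IF(X)|^2\ge p$, the range of $IF$ contains the ball of radius $\sqrt p$. So every alternative with $|\Delta|\le2\epsilon\sqrt p$ can be given the same limit law as a contaminated null. The separation that the SDT needs is at least $\sqrt p/t$ times the optimal one.
\end{remark}

\section{On the Values of the Constants}

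\begin{theorem}\label{const}
We have $c_2=c_3=2$, $\;1.004<c_4\le2/\sqrt3$, and $c_V=1$ for all $V\ge5$.
\end{theorem}

\begin{proof}
Write $E_i$ for expectation under $\nu_i$. The sequence $c_V$ is nonincreasing. Point masses at $0$ and $-1$ with $\xi=1$ show that $c_V\ge1$. The edge gives $|\xi+E_1y|=|E_0y|$, so $c_2\le2$. Point masses at $1$ and $-1$ with $\xi=2$ have the same $A_1$ and $A_2$, so $c_3\ge2$.

Let $V\ge4$. If $A_1=0$, then $|\xi|=|E_1y|\le1$, so assume $A_1\ne0$. Under each $\nu_i$ write $y=(x,z)$, where $x$ is the coordinate along the corresponding $A_1$ and $z$ is the orthogonal part. Then $E_0z=0$ and
$$|\xi|^2=D^2+\ell^2,\qquad D=E_1x-E_0x,\qquad \ell=|E_1z| .$$
Changing the sign of $x$ under both laws if necessary, take $D\ge0$. Put $b_i=E_i[xz]$. Given that the edge moments agree, the trees with three and four vertices say exactly that $Ex^2$, $Ex^3$ and $|b_i|$ are the same under the two laws.

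\medskip\noindent\emph{The case $V=4$.}
Since $|x-\frac43x^3|\le\frac13$ on $[-1,1]$, we have $D\le2/3$. Also $D^2\le4Ex^2$ and $\ell^2\le1-Ex^2$. Hence $|\xi|^2\le1+\frac34D^2\le4/3$.

For the lower bound let $h=1/5$ and $\sigma=\sqrt{1-h^2}$. Put masses proportional to $1,1,h^3$ at
$$(0,\sigma),\ (h,-\sigma),\ (-1,0)\ \mbox{ for }\nu_0,\qquad (0,1),\ (-h,\sigma),\ (1,0)\ \mbox{ for }\nu_1,$$
and take $\xi=E_0y-E_1y$. The two vectors $A_1$ coincide and lie on the first axis. The moments $Ex^2$, $Ex^3$ and $E[xz]$ agree. Finally,
$$|\xi|^2=\frac{4(h-h^3)^2+(1+\sigma)^2}{(2+h^3)^2}>1.0086>1.004^2 .$$

\medskip\noindent\emph{The case $V=5$.}
The star with four leaves shows that $Ex^4$ agrees under the two laws. The tree moment $A_3[A_1,A_1,A_2[A_1,\cdot\,]]$ shows that $E_i[x^2\,b_i\cdot z]$ agrees as well.

Suppose $|\xi|>1$. Since $D\le2/3$, we have $k=D/\ell<1$. Put $g=\sqrt{1+k^2}-1$, so that $k^2=g(2+g)$. Let $u=E_1z/\ell$, and put $Z_1=u\cdot z$ under $\nu_1$. Under $\nu_i$ define
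$$Z=\frac{(u\cdot b_1)(b_i\cdot z)}{|b_1|^2},$$
with $Z=0$ if $b_1=0$. Then $E_0Z=0$ and $E_1[xZ]=E_1[xZ_1]$. The polynomial
$$P=-kxZ+\tfrac12x^2(1-Z)-\tfrac k2x^3-\tfrac14x^4$$
has the same mean under the two laws. We use $|z|\le1-x^2/2$ to prove two pointwise inequalities.

Under $\nu_0$, the quantity $\omega=1-Z-x^2/2$ lies in $[0,2]$, and
\begin{equation}\label{N0}
g(1-Z)+kx+P=\tfrac12\big[\omega(x^2+2kx+2g)+gx^2\big]\ge0 .
\end{equation}
Indeed, the bracket is linear in $\omega$ and nonnegative at $\omega=0$. At $\omega=2$ it equals $(2+g)x^2+4kx+4g$, which is a perfect square.

Under $\nu_1$, the quantity $\omega=1-Z_1-x^2/2$ lies in $[0,2-x^2]$. Moreover $2Z-Z_1$ is the inner product of $z$ with a reflection of $u$, so $2Z\ge Z_1-|z|\ge-\omega$. Hence
\begin{align}
1-Z_1-kx+kx(Z_1-Z)-P&=(1-kx)\omega+\tfrac14x^2(2Z+x^2)\nonumber\\
&\ge(1-|x|)\omega+\tfrac14x^2(x^2-\omega)\ \ge\ 0.\label{N1}
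\end{align}
The last expression is linear in $\omega$ and nonnegative at $\omega=0$. At $\omega=2-x^2$ it equals $(1-|x|)\{2-x^2-\frac12x^2(1+|x|)\}\ge0$.

Adding the expectations of (\ref{N0}) and (\ref{N1}) gives $\ell+kD\le1+g$. But $\ell+kD=|\xi|\sqrt{1+k^2}=|\xi|(1+g)$. This contradicts $|\xi|>1$.
\end{proof}

\section{Extension: Composite Hypothesis Testing}

In the normal model, every $S$-divergence between $F_\theta$ and $F_0$ is a strictly increasing function of $|\theta|$. The null hypothesis in (\ref{hyp}) with $\tau_0>0$ therefore says that this divergence does not exceed a stated tolerance. Here the sequence of transitions does not end.

\begin{theorem}\label{comp}
Let $J\ge1$ be odd, and assume (\ref{cond}) with $C_0=C_0(J)$. Suppose that
$$\frac{\tau_0}{\epsilon t}\to\infty,\qquad\frac{\log\tau_0^2}{\log p}\to\kappa<1,\qquad J<\frac{\vartheta}{1-\kappa}<J+2 .$$
Then the separation boundary for (\ref{hyp}) is
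$$\tau^*=\frac2J\,\epsilon\sqrt{2\log(p/\epsilon^2)} .$$
\end{theorem}

\begin{proof}
Divide the Chebyshev polynomial of degree $J$ by its derivative at zero. The result has the form $x-\sum_k\gamma_kx^k$, summed over odd $k$ with $3\le k\le J$, and its supremum norm on $[-1,1]$ is $1/J$. By Bernstein's inequality $|P'(0)|\le J\|P\|_\infty$, no polynomial of this form has a smaller norm.

\emph{Upper bound.} Use Section 2 with $L=J+1$. Let $\widehat m$ be the square root of the positive part of the edge statistic, and let $\widehat T_k$ be the statistic of the star with $k$ leaves. Put
$$\widehat\tau=\widehat m-\epsilon s_0\sum_k\gamma_k\frac{\widehat T_k}{\epsilon s_0^k\,\widehat m^k},$$
where the sum is truncated to $[-2,2]$ and is taken as zero if $\widehat m=0$.

First let $|\Delta|\ge\tau_0/2$. Put $\bar m=|\bar A_1|$ and $x=y\cdot\bar A_1/\bar m$. Since $\tau_0\gg\epsilon s_0$, Theorem \ref{stat}(ii) gives
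$$|\Delta|=\bar m-\epsilon s_0E_\nu x+o(\epsilon s_0).$$
The condition $\vartheta>J(1-\kappa)$ implies $p^{k/2}=o(\epsilon\tau_0^k)$ for $1\le k\le J$. So Theorem \ref{stat} gives $\widehat m=\bar m+o_P(\epsilon)$ and $\widehat T_k/(\epsilon s_0^k\widehat m^k)=E_\nu x^k+o_P(1)$. By Theorem \ref{stat}(i), the truncation changes the sum by $o_P(1)$, and
\begin{equation}\label{est}
\big|\widehat\tau-|\Delta|\big|\le\epsilon s_0\Big|E_\nu\Big[x-\sum_k\gamma_kx^k\Big]\Big|+o_P(\epsilon s_0)\le\epsilon s_0\Big(\frac1J+o_P(1)\Big).
\end{equation}
Next let $|\Delta|<\tau_0/2$. Then $\widehat\tau\le\tau_0/2+O(\epsilon s_0)+O_P(p^{1/4})$. Since $\kappa\ge\vartheta>1-\kappa$, this is less than $\tau_0$ with probability tending to one. The test that rejects for $\widehat\tau>\tau_0+\tau/2$ therefore has vanishing errors when $\tau\ge(1+\eta)2\epsilon s_0/J$.

\emph{Lower bound.} By the extremal property above and the Hahn--Banach theorem, some signed measure on $[-1,1]$ of total variation one annihilates $x^3,x^5,\ldots,x^J$ and gives $x$ the integral $1/J$. Add the reflection of its negative part to its positive part. This gives a probability distribution $\nu_0$ with the same odd moments. Let $\nu_1$ be the reflection of $\nu_0$.

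Build $a^0,a^1$ as in Section 3.2, with $d=1$, $L=J+1$, $\Delta_0=\tau_0$ and $\Delta_1=\tau_0+2\epsilon t'/J$. By (\ref{forms}), $A^0_k=A^1_k$ for $k\le J+1$. So the moments of a tree agree unless it has a vertex of degree at least $J+2$. In that case $|T|-1\ge J+2$, and
$$\frac{|T(A^i)|}{p^{(|T|-1)/2}}\le p^{o(1)}\,\epsilon\Big(\frac{\tau_0}{\sqrt p}\Big)^{J+2}\to0 .$$
Since $\vartheta\le\kappa<1$, (\ref{norm}) shows that Theorem \ref{tree} applies. Theorem \ref{transfer} then gives $\mathcal E(\tau_0,2\epsilon t'/J)\to1$. Letting $\eta\to0$ in both bounds completes the proof.
\end{proof}

\begin{remark}\rm
By (\ref{est}), $\widehat\tau$ estimates $|\Delta|$, and hence the divergence from the null model, with error at most $(1+o_P(1))\epsilon t/J$ on the scale of $|\Delta|$. The lower bound shows that no estimator does better uniformly over $|\Delta|\in[\tau_0,2\tau_0]$.
\end{remark}

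\section{Concluding Remarks}

For a test built on an asymptotically linear estimator, contiguous contamination acts as a shift of the parameter, and the separation needed is twice the maximal bias. The results above show that this description fails for the best tests when there are many parameters. Part of the bias can be identified and removed even though the direction of the contamination cannot be estimated. The tree moments determine exactly how much.

Several questions remain. The constant $c_4$ is given by the moment problem (\ref{cV}), and we have no closed form for it. We have not found the power at the transition exponents, or the boundary when $\epsilon^2$ is proportional to $p$. We have not tried to minimize $C_0$, although some lower bound on $n$ is necessary, since Canonne et al.\ (2023) show that a further obstruction appears when $p$ is large compared with the number of outliers. Finally, our tests use the value of $\epsilon$, and the screening step searches over all directions, so we make no claim of computational efficiency.

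\appendix
\section{Standard Facts used in the Derivations}

\begin{itemize}
\item[(A1)] Let $\mathcal C$ be a countable class of sets of VC dimension at most $v$, with $G(S)\le\sigma^2\le1$ for all $S\in\mathcal C$. The empirical distribution $\widehat G$ of $m$ observations from $G$ satisfies
$$E\sup_{S\in\mathcal C}\sqrt m\,|\widehat G(S)-G(S)|\le C\Big(\sigma\sqrt{v\log(e/\sigma)}+\frac{v\log(e/\sigma)}{\sqrt m}\Big).$$
See Gin\'e and Koltchinskii (2006). A fixed Boolean combination of $I$ half-spaces of $\R^p$ generates a class with $v\le CpI\log(2I)$.

\item[(A2)] $\TV(\chi^2_q(\lambda),\chi^2_q(\lambda'))\le|\lambda-\lambda'|/\sqrt q$. Indeed, $\chi_q^2(\lambda)$ is the mixture of $\chi^2_{q+2N}$ with $N$ Poisson of mean $\lambda/2$. The two Poisson variables can be coupled with $E|N-N'|=|\lambda-\lambda'|/2$, and $\TV(\chi^2_q,\chi^2_{q+2})=\frac12E|\chi_q^2/q-1|\le q^{-1/2}$.

\item[(A3)] For fixed $d$ and $L$, there is a bounded random vector $\zeta\in\R^d$ with a bounded density whose moments up to order $L$ are those of $N_d(0,I)$. Taking independent coordinates, it is enough to treat $d=1$. No nonzero nonnegative polynomial has normal mean zero, so the normal moment vector is interior to the convex hull of the curve $(x,\ldots,x^L)$. It is therefore interior to the convex hull of finitely many points of the curve. This remains true when each point mass is spread uniformly over a short interval.
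\end{itemize}

\end{document}
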